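# The Price of Dominant Strategies in Prior-Independent $b$-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ordinal mechanisms that assign $m$ items to $n$ additive agents whose quotas sum to $m$, possibly leaving items unassigned. Valuations are drawn independently from unknown, agent-specific distributions under which each agent's favorite bundle is uniformly random. Caragiannis, Gkatzelis, and Homrighausen showed that the optimal distortion in this model is $e/(e-1)$ and attained it with a Bayesian incentive compatible mechanism. We ask what is lost when truthful reporting must be a *dominant strategy*.

For mechanisms that are truthful in expectation, we show that the optimal distortion is $(1+o(1))\ln n/\ln\ln n$ in the worst case over quota vectors. We also determine it, up to a universal constant, for every quota vector. With equal quotas $b$, it is bounded exactly when $b=\Omega(\log n)$, and it tends to $e/(e-1)$ when $b=\omega(\log n)$. Finally, in one-to-one matching, every lottery over deterministic truthful non-bossy mechanisms, including Random Priority, has distortion $\Omega(\sqrt n)$. Yet a deterministic truthful mechanism built from a deletion-correcting code has distortion $O(\log^2 n/\log\log n)$.

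## 1 Introduction

In a $\mathbf b$-matching problem, $m$ indivisible items are distributed among $n$ agents, and agent $i$ may receive at most $b_i$ of them, where $\sum_i b_i=m$. An *ordinal* mechanism sees only how each agent ranks the items. Its *distortion* is the factor by which its social welfare falls short of the optimum. On adversarial inputs this factor is polynomial in $n$, even with unit quotas and normalized valuations [8].

Caragiannis, Gkatzelis, and Homrighausen [4] showed that a weak stochastic assumption removes this barrier. Suppose that the agents are independent and that the $b_i$ items ranked highest by agent $i$ form a uniformly random set. They call such distributions *unbiased-favorites* (UF). Their Random Survivors (RS) mechanism has the optimal distortion $e/(e-1)$ without knowing the distributions, and it is Bayesian incentive compatible.

This incentive guarantee applies to agents who regard all items as equally popular. It fails for an agent who learns something about the other reports. With three agents and unit quotas, an agent who knows that both rivals want her favorite item receives it from RS with probability $1/3$, whereas she can secure her second choice by lying. Dominant strategies would make the mechanism independent of the agents' beliefs as well as the designer's. This leads to the following question:

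> *How much distortion must a prior-independent ordinal mechanism incur under unbiased favorites if truthful reporting has to be a dominant strategy?*

### 1.1 Our Results

We work in the model of [4]: mechanisms are ordinal, use no money, and may leave items unassigned. "Truthful" means dominant-strategy truthful in expectation.

**Optimal truthful distortion (Section 3).** Every truthful mechanism has distortion at least $(1-o(1))\ln n/\ln\ln n$ in one-to-one matching. This holds even when all agents draw unit-sum valuations from one known UF distribution. The reason is that an agent who loses her favorite item must be offered the rest of her menu, and all such agents may want the same replacements. We match the bound, including its leading constant, for arbitrary quotas with a one-pass mechanism that we call *Raffle*.

**Bounds for every quota vector (Section 4).** We define an explicit parameter $\Lambda(\mathbf b)$ and show that the optimal truthful distortion for $\mathbf b$ lies between $\Lambda(\mathbf b)/64$ and $10\Lambda(\mathbf b)$. If all quotas are $\omega(\log n)$, a universally truthful mechanism has distortion at most $e/(e-1)+o(1)$.

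**Deterministic mechanisms (Section 5).** In one-to-one matching, Random Priority has distortion $\Theta(\sqrt n)$ under UF distributions. The lower bound extends to all lotteries over deterministic truthful mechanisms that are non-bossy or one-pass with a fixed order. Without these restrictions an exponential improvement is possible: our deterministic truthful *Checksum* mechanism has distortion $O(\log^2 n/\log\log n)$. For arbitrary quotas we obtain a universally truthful mechanism with distortion $O(\log^3 n/\log\log n)$. We do not know whether these last two bounds are tight.

**Additional observations (Section 6).** In one-to-one matching, Raffle can be made to assign every item at the cost of a constant factor. We also note that the asymmetry allowed by UF distributions is necessary for unbounded distortion.

### 1.2 Related Work

Distortion was introduced by Procaccia and Rosenschein [18]; see [2] for a survey. Filos-Ratsikas et al. [8] proved that Random Priority has worst-case ratio $\Theta(\sqrt n)$ for normalized valuations and that no truthful mechanism does asymptotically better. Deng et al. [7] and Gao and Zhang [9] obtained constant average-case ratios for it when values are i.i.d. The closest work to ours is [4], whose model we adopt. We know of no earlier bounds for dominant-strategy mechanisms under general UF distributions.

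Gkatzelis et al. [10] separated Bayesian from dominant-strategy incentive compatibility in fair division. Charikar et al. [5] recently proved a distortion lower bound specific to truthful mechanisms in metric matching. Csáji and Pejó [6] constructed truthful mechanisms that stochastically dominate Random Priority when agents outnumber items.

Several of our tools have earlier sources. Raffle combines serial dictatorship with augmented capacities [3] and the scaling of an infeasible allocation, as in Lavi and Swamy [15]. The quantity $\ln n/\ln\ln n$ is the classical maximum load of balls in bins [11]. Aggarwal et al. [1] used hat-guessing strategies to derandomize auctions, and Walsh [21] used modular sums of reports to derandomize mechanisms.

The code in the Checksum mechanism combines the parity of a permutation, a sequence of highest differing bits, and the deletion-correcting checksums of Tenengolts [20]. This combination appears in the appendix of Pratt et al. [17], who apply it to one set of unused hats in a guessing puzzle. We apply it simultaneously to all groups of agents who want the same item.

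## 2 Preliminaries

There are $n\ge2$ agents and $m=\sum_i b_i$ items, identified with $[n]$ and $[m]$. The quotas are positive integers, and the instance is *one-to-one* if they all equal $1$. Agent $i$ draws a non-negative additive valuation $v_i$ from a distribution $F_i$ with finite mean, independently of the others. It induces a ranking $\succ_i$, with ties broken uniformly at random. The set $S_i$ of her top $b_i$ items is her set of *favorites*, and $F_i$ is UF if $S_i$ is uniform among the sets of size $b_i$.

A mechanism $\mathcal M$ maps rankings to a possibly random assignment that respects the quotas. Let SW be the total value of its assignment under truthful reports, and let OPT be the largest total value of any assignment. Then
$$\mathrm{dist}(\mathcal M,\mathbf b)=\sup_{F_1,\dots,F_n\text{ UF}}\frac{\mathbb E[\mathrm{OPT}]}{\mathbb E[\mathrm{SW}]}.$$

A mechanism is *truthful* if, whatever the others report, each agent maximizes her expected value by reporting any ranking consistent with her valuation. It is *universally truthful* if it is a lottery over deterministic truthful mechanisms.

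For a profile of reports, let $x_i(T)$ be the expected number of items of $T$ that agent $i$ receives. Her *menu function* is
$$f_i(T)=\max_{\succ_i}x_i(T).$$
It depends only on the other reports $\succ_{-i}$. It is monotone and satisfies $0\le f_i(T)\le\min\{|T|,b_i\}$. A *prefix* of a ranking is the set of its first $k$ items, for some $k$. Our first lemma is a standard consequence of truthfulness.

**Lemma 1.** *In a truthful mechanism, $x_i(T)=f_i(T)$ whenever $T$ is a prefix of $\succ_i$. Moreover, $f_i$ is submodular.*

*Proof.* For the first statement, apply truthfulness to the valuation that is $1$ on $T$ and $0$ elsewhere. For the second, let $T\subseteq T'$ and $g\notin T'$. Take a ranking with prefixes $T$, $T'$, and $T'\cup\{g\}$. Under this ranking,
$$f_i(T\cup\{g\})\ge x_i(T\cup\{g\})=f_i(T)+f_i(T'\cup\{g\})-f_i(T').\qquad\square$$

The next lemma relates distortion to guarantees for individual agents, adapting arguments from [4].

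**Lemma 2.**

(a) *Suppose that, for all UF distributions and conditioned on any valuation and ranking of any agent $i$, her expected value is at least $\rho\,v_i(S_i)$, where $\rho>0$. Then the distortion is at most $1/\rho$.*

(b) *Suppose that the distortion is at most $D$. If the agents other than $i$ have independent random rankings with uniformly random sets of favorites, then $\mathbb E[f_i([b_i])]\ge b_i/D$.*

*Proof.* Part (a) holds because $\mathrm{OPT}\le\sum_i v_i(S_i)$.

For (b), give agent $i$ a uniformly random ranking. Give every agent values in $(0,\varepsilon)$ that strictly decrease along her ranking. Whenever $S_i=[b_i]$, add $1$ to agent $i$'s value for each item of $[b_i]$. These distributions are UF. With $q=1/\binom m{b_i}$, we have $\mathbb E[\mathrm{OPT}]\ge qb_i$ and $\mathbb E[\mathrm{SW}]\le q\,\mathbb E[f_i([b_i])]+m\varepsilon$. Let $\varepsilon\to0$. $\square$

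We also need three estimates on the overlaps of random sets.

**Lemma 3.** *Consider independent uniformly random subsets of $[m]$ with fixed sizes summing to $\mu m$. Let $Z$ be the set of items lying in at least $d\ge1$ of them, and let $p=\Pr[g\in Z]$.*

(a) *$p\le\mu^d/d!\le(e\mu/d)^d$.*

(b) *$\Pr[R\subseteq Z]\le p^{|R|}$ for every $R\subseteq[m]$. In particular, $\mathrm{Var}(|Z|)\le mp$.*

(c) *If there are $N-1$ sets, each of size $K$, with $NK\le m$ and $N\ge2d$, then $p\ge e^{-1}\left(\frac{NK}{2dm}\right)^d$.*

*Proof.* Part (a) is a union bound over the choices of $d$ sets.

For (b), we use three facts from [14]. The indicators of a uniformly random set of fixed size are negatively associated. Independent unions of negatively associated families are negatively associated. For such a family, non-negative increasing functions of disjoint subfamilies satisfy $\mathbb E[\prod h_g]\le\prod\mathbb E[h_g]$. Apply the last fact to the indicators of the events $g\in Z$.

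For (c), we have $p\ge\binom{N-1}d(K/m)^d(1-K/m)^{N-1}$. Now use $\binom{N-1}d\ge(N/(2d))^d$ and $(1-K/m)^{N-1}\ge(1-1/N)^{N-1}\ge1/e$. $\square$

All our lower bounds use *common-backup rankings*. Independently for each agent $i$, the first $b_i$ positions hold a uniformly random sequence of distinct items. The remaining items follow in increasing order. Thus $S_i\cup[k]$ is a prefix of $\succ_i$ for every $k$. We write $t_i$ for agent $i$'s top item.

## 3 Tight Bounds for Truthful Mechanisms

In this section we determine the optimal truthful distortion for $n$ agents up to a factor $1+o(1)$. The lower bound uses unit quotas and a known distribution. The upper bound allows any quotas and any unknown UF distributions.

### 3.1 A Lower Bound for Unit Quotas

**Theorem 4.** *For all sufficiently large $n$, there is a UF distribution $F$ over unit-sum valuations with the following property. In the one-to-one instance where every agent draws from $F$, every truthful ordinal mechanism satisfies*
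$$\frac{\mathbb E[\mathrm{OPT}]}{\mathbb E[\mathrm{SW}]}\ge(1-o(1))\frac{\ln n}{\ln\ln n},$$
*even if it is designed for $F$.*

*Proof.* Let $d=\lfloor\ln n/\ln\ln n\rfloor$, $k=\lceil\ln^3n\rceil$, $\eta=1/\ln n$, and $H=[k]$. Each agent draws a common-backup ranking. Let $u$ be the unit-sum valuation that gives her $r$-th item the value $\frac{2(n+1-r)}{n(n+1)}$.

If $t_i\in H$, agent $i$ is *keen* with probability $\eta$. A keen agent has valuation $u/n$, plus an extra $1-1/n$ for $t_i$. Every other agent has valuation $u$. This defines $F$.

Each item of $H$ is the top item of some keen agent with probability $1-(1-\eta/n)^n=(1-o(1))\eta$. Hence
$$\mathbb E[\mathrm{OPT}]\ge(1-o(1))\eta k.\tag{1}$$
Let $Y_i=f_i(H)\in[0,1]$, which is independent of agent $i$'s valuation. Apart from the extra values of keen agents, all values are at most $2/n$. Therefore
$$\mathbb E[\mathrm{SW}]\le2+\eta k\cdot\frac1n\sum_i\mathbb E[Y_i].\tag{2}$$
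Let $Z_i$ be the set of items ranked first by at least $d$ agents other than $i$, and let $z=\mathbb E|Z_i|$.

**Lemma 5.** $\displaystyle\frac1n\sum_i\mathbb E[Y_i]\le\frac1{d+1}+\frac kz+\frac1{\sqrt z}.$

*Proof.* The set $H\cup\{t_i\}$ is a prefix of $\succ_i$, so Lemma 1 gives $Y_i\le x_i(\{t_i\})+x_i(H)$. Let $I=\{i:t_i\in Z_i\}$. The agents of $I$ have at most $|I|/(d+1)$ distinct top items. Each item is assigned at most once, so
$$\sum_{i\in I}Y_i\le\frac{|I|}{d+1}+k.$$
Given $\succ_{-i}$, agent $i$ belongs to $I$ with probability $|Z_i|/n$. Taking expectations yields
$$\frac1n\sum_i\mathbb E\big[|Z_i|\,Y_i\big]\le\frac z{d+1}+k.$$
By Lemma 3(b),
$$\mathbb E[|Z_i|Y_i]\ge z\,\mathbb E[Y_i]-\mathbb E\big||Z_i|-z\big|\ge z\,\mathbb E[Y_i]-\sqrt z.$$
Dividing by $z$ proves the lemma. $\square$

Lemma 3(c) gives $z\ge ne^{-1}(2d)^{-d}$. For large $n$ we have $\ln(2d)\le\ln\ln n-1$, and so $z\ge e^{d-1}$. This grows faster than every power of $\ln n$. Lemma 5 and (2) now give $\mathbb E[\mathrm{SW}]\le(1+o(1))\eta k/d$. Comparing with (1) completes the proof. $\square$

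### 3.2 The Raffle Mechanism

The lower bound suggests offering each item with a probability so small that almost nobody needs a replacement. Raffle does this by issuing $L$ tickets per item, exactly one of which wins.

> **Algorithm 1: Raffle.** The parameters are an integer $L\ge1$ and $\varepsilon\in(0,1)$.
>
> 1. Number the agents so that $b_1\le\dots\le b_n$.
> 2. For each item, create tickets $1,\dots,L$ and secretly choose a winning ticket uniformly at random.
> 3. For $i=1,\dots,n$, give agent $i$ the next ticket of each of her $\lceil(1-\varepsilon)b_i\rceil$ best items that still have tickets. Assign her the items whose winning tickets she holds.

Earlier agents take at most $m-b_i$ tickets, so agent $i$ always has enough items to choose from. The items with tickets left depend neither on her report nor on the winning numbers. Each of her tickets wins with probability $1/L$. Hence Raffle is truthful.

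**Theorem 6.** *With suitable parameters, Raffle has distortion at most $(1+o(1))\ln n/\ln\ln n$, uniformly over all quota vectors with $n$ agents.*

The proof rests on a lemma that we reuse in Section 4. Let $Z_j$ now be the set of items that are favorites of at least $L$ of the agents $1,\dots,j-1$. Call agent $j$ *crowded* if $|S_j\cap Z_j|>\varepsilon b_j$.

**Lemma 7.** *Let $\gamma=1/L!+\sum_j\Pr[j\text{ is crowded}]$. If $\gamma<1$, then Raffle has distortion at most $L/((1-\varepsilon)(1-\gamma))$.*

*Proof.* Fix agent $i$ together with her valuation and ranking. Let $\mathcal E$ be the event that no earlier agent is crowded.

An agent $j$ who is not crowded has at least $\lceil(1-\varepsilon)b_j\rceil$ favorites outside $Z_j$. By induction, on $\mathcal E$ all earlier agents take tickets only for their favorites. Every item outside $Z_i$ then has a ticket left at agent $i$'s turn. So the items she chooses have total value at least $(1-\varepsilon)v_i(S_i\setminus Z_i)$.

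Both $\mathcal E$ and $Z_i$ are determined by the earlier agents. By Lemma 3(a), each $g\in S_i$ satisfies $\Pr[\mathcal E\text{ and }g\notin Z_i]\ge1-\gamma$. Agent $i$'s expected value is therefore at least $(1-\varepsilon)(1-\gamma)v_i(S_i)/L$, and Lemma 2(a) applies. $\square$

*Proof of Theorem 6.* For $n\ge3$, take $\varepsilon=1/\ln n$ and the smallest $L$ with $L!\ge n\ln^2n$. By Stirling's formula, $L=(1+o(1))\ln n/\ln\ln n$. By Lemma 3(a) and Markov's inequality, each agent is crowded with probability at most $1/(\varepsilon L!)\le1/(n\ln n)$. Thus $\gamma=o(1)$, and Lemma 7 gives the result. $\square$

## 4 Bounding the Distortion for Every Quota Vector

Theorem 6 is pessimistic when quotas are large, because an agent with many favorites is rarely crowded. We now compare Raffle with the best truthful mechanism for the quota vector at hand, in the spirit of the distortion gap of [4].

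### 4.1 A Benchmark for Truthful Mechanisms

Order the quotas so that $b_1\le\dots\le b_n$, and let $\mu_j=(b_1+\dots+b_j)/m$. Define
$$\Lambda(\mathbf b)=\min\Big\{\lambda\in\{2,3,\dots\}:\ j\le(\lambda/\mu_j)^{\lambda b_j}\text{ for all }j\in[n]\Big\}.$$

**Theorem 8.** *For every quota vector $\mathbf b$, every truthful ordinal mechanism has distortion at least $\Lambda(\mathbf b)/64$. Raffle with $L=4\Lambda(\mathbf b)$ and $\varepsilon=1/2$ has distortion at most $10\Lambda(\mathbf b)$.*

The lower bound must account for a new possibility: a mechanism could reserve popular items for agents whose other favorites are also popular. The next lemma uses submodularity to show that a truthful mechanism gains little in this way.

**Lemma 9.** *Suppose that a truthful mechanism has distortion at most an integer $D\ge1$. Let $b\ge1$ be real, let $A$ be a set of $N\ge1$ agents with quotas in $(b/2,b]$, and let $\mu=\sum_{i\in A}b_i/m$. Then*
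$$N\le(16D/\mu)^{17Db}.$$

*Proof.* Put $d=8D$ and $K=\lceil b/d\rceil$. We may assume $N\ge2d$, since the claim is otherwise immediate. For $i\in A$ we have $K\le b_i$ and $K-1<b_i/(4D)$. In particular, $NK\le m$.

Give all agents common-backup rankings. For $i\in A$, let $T_i$ be the set of her top $K$ items. Let $Z_i$ be the set of items lying in at least $d$ of the sets $T_j$ with $j\in A\setminus\{i\}$. Write $p=\Pr[g\in Z_i]$ and $z=mp$.

With $R$ a uniformly random $(K-1)$-subset of $[m]$, define
$$\phi_i(g)=\mathbb E_R\big[f_i(R\cup\{g\})-f_i(R)\big],\qquad\phi_i(T)=\sum_{g\in T}\phi_i(g).$$
Both $Z_i$ and $\phi_i$ depend only on $\succ_{-i}$.

*Step 1: popular items have small marginals.* Fix $\succ_{-i}$ and an item $g$, and condition on $g\in T_i$. By Lemma 1, $x_i(\{g\})$ is the marginal of $g$ under $f_i$ with respect to the items ranked above it. By submodularity, this is at least its marginal with respect to $T_i\setminus\{g\}$.

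The latter set is a uniformly random $(K-1)$-subset of $[m]\setminus\{g\}$. Sets $R$ containing $g$ contribute zero to $\phi_i(g)$, so the conditional expectation of $x_i(\{g\})$ is at least $\phi_i(g)$. Hence
$$\mathbb E[x_i(T_i\cap Z_i)]\ge\frac Km\,\mathbb E[\phi_i(Z_i)].$$
An item that lies in $T_i\cap Z_i$ for one agent of $A$ does so for more than $d$ of them. Thus
$$\sum_{i\in A}x_i(T_i\cap Z_i)\le\frac1d\sum_{i\in A}|T_i\cap Z_i|,$$
and the right side has expectation $NKz/(dm)$. It follows that
$$\frac1N\sum_{i\in A}\mathbb E[\phi_i(Z_i)]\le\frac zd.\tag{3}$$

*Step 2: few agents can have only popular favorites.* We claim that $Q=N(p/4)^b$ is at most $8D$. Suppose otherwise. Since $m\ge Nb/2$ and $p\ge4(p/4)^b$, we have $z\ge2bQ\ge4b$.

Let $H_i=[b_i]$. Both $S_i$ and $S_i\cup H_i$ are prefixes of $\succ_i$, so
$$x_i(H_i)\ge f_i(S_i\cup H_i)-f_i(S_i)\ge f_i(H_i)-f_i(S_i).$$
Monotonicity and submodularity give $f_i(S_i)\le\mathbb E_R[f_i(R\cup S_i)]\le K-1+\phi_i(S_i)$. Therefore
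$$f_i(H_i)\le K-1+\phi_i(S_i)+x_i(H_i).\tag{4}$$

Fix $\succ_{-i}$ with $|Z_i|\ge z/2$. The event $S_i\subseteq Z_i$ has probability at least $((|Z_i|-b_i)/m)^{b_i}\ge(p/4)^b$. Conditioned on it, $S_i$ is a uniformly random $b_i$-subset of $Z_i$. Averaging (4) over this event gives
$$\frac{f_i(H_i)}{b_i}\le\frac1{4D}+\frac2z\,\phi_i(Z_i)+\frac2b\Big(\frac4p\Big)^b\,\mathbb E[x_i(H_i)\mid\succ_{-i}].$$
By Lemma 3(b) and Chebyshev's inequality, $|Z_i|<z/2$ has probability at most $4/z$. In that case we use $f_i(H_i)/b_i\le1$.

All the sets $H_i$ with $i\in A$ lie within the first $\lfloor b\rfloor$ items, so $\sum_{i\in A}x_i(H_i)\le b$. Take expectations and average over $A$. Lemma 2(b) and (3) give
$$\frac1D\le\frac4z+\frac1{4D}+\frac2d+\frac2Q.$$
But $2/d=1/(4D)$ and $4/z\le2/Q<1/(4D)$, a contradiction.

*Step 3: estimating $p$.* We have $NK/m\ge\mu/d$ and $2^d\ge4e$. Lemma 3(c) yields
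$$\frac p4\ge\frac1{4e}\Big(\frac\mu{2d^2}\Big)^d\ge\Big(\frac\mu{4d^2}\Big)^d\ge\Big(\frac\mu{2d}\Big)^{2d}.$$
By Step 2, $N\le8D(16D/\mu)^{16Db}\le(16D/\mu)^{17Db}$. $\square$

*Proof of Theorem 8.* For the lower bound, we may assume that the distortion is finite. Let $D$ be its ceiling. Fix $j$, and partition the first $j$ agents into the classes
$$A_r=\{i\le j:\ 2^{-r-1}b_j<b_i\le2^{-r}b_j\},\qquad r\ge0.$$
Some class $A_r$ has total quota at least $2^{-r-1}\mu_jm$. It then contains at least $\mu_jm/(2b_j)\ge j/(2b_j)$ agents. Apply Lemma 9 with $b=2^{-r}b_j$, which is at least $1$ because the class is non-empty. Using $(r+1)2^{-r}\le1$, we obtain
$$j\le2b_j\Big(\frac{16D\cdot2^{r+1}}{\mu_j}\Big)^{17Db_j2^{-r}}\le2b_j\Big(\frac{32D}{\mu_j}\Big)^{17Db_j}\le\Big(\frac{32D}{\mu_j}\Big)^{32Db_j}.$$
This holds for every $j$, so $\Lambda(\mathbf b)\le32D\le64\,\mathrm{dist}(\mathcal M,\mathbf b)$.

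For the upper bound, write $\Lambda=\Lambda(\mathbf b)$. If agent $j$ is crowded, some subset of $S_j$ with more than $b_j/2$ items lies in the set $Z_j$ of Section 3.2. By Lemma 3(a,b),
$$\Pr[j\text{ is crowded}]\le2^{b_j}\Big(\frac{e\mu_j}{4\Lambda}\Big)^{2\Lambda b_j}\le\big(2(e/4)^4\big)^{b_j}\,j^{-2}\le j^{-2}.$$
Since $L\ge8$, agents $j\le8$ are never crowded. Hence $\gamma\le1/8!+1/8<1/5$, and Lemma 7 bounds the distortion by $10\Lambda$. $\square$

### 4.2 Large Quotas

When quotas are large, the number of an agent's favorites that remain available can be predicted without asking her. Letting her choose slightly fewer items than this number gives a truthful imitation of RS.

> **Algorithm 2: Frugal Survivors.** The parameter is $\varepsilon\in(0,1)$.
>
> 1. As in RS, make each agent $i$ a survivor independently with probability $\theta_i=1-\frac{b_i-1}{3m}$.
> 2. Consider the survivors in uniformly random order. If $s$ items remain at agent $i$'s turn, assign her the best $k_i(s)=\max\{0,\lceil b_i(s/m-\varepsilon)\rceil\}$ of them.

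No agent can affect the set she chooses from or the number of items she takes. The mechanism is therefore universally truthful.

**Theorem 10.** *Let $b_{\min}$ be the smallest quota. Frugal Survivors has distortion at most $1/\rho$, where*
$$\rho=1-1/e-\varepsilon-n\exp(-2\varepsilon^2b_{\min}),$$
*provided that $\rho>0$. If $b_{\min}/\ln n\to\infty$, a suitable $\varepsilon$ gives distortion at most $e/(e-1)+o(1)$.*

*Proof.* We use the following inequality, established for every quota vector and every $i$ in the proof of [4, Theorem 6]:
$$\theta_i\int_0^1\prod_{j\ne i}\Big(1-\frac{\theta_jb_j}m\,y\Big)\,dy\ge1-\frac1e.\tag{5}$$

Put $\zeta=\exp(-2\varepsilon^2b_{\min})$. For a fixed set $O$, Hoeffding's inequality for sampling without replacement [13] gives $\Pr[|S_j\cap O|<k_j(|O|)]\le\zeta$. A survivor's favorites are independent of the set she faces. So she takes a non-favorite with probability at most $\zeta$.

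Fix agent $i$'s valuation and ranking, and condition on her survival. Let $U$ be the set of items that are not favorites of any earlier survivor. Generating the order from independent uniform arrival times shows that $\mathbb E|U|/m$ is the integral in (5).

Let $X=|S_i\cap U|$. Except with probability $(n-1)\zeta$, all of $U$ is available at agent $i$'s turn. She then obtains value at least
$$W=v_i(S_i\cap U)\cdot\min\{1,\,k_i(|U|)/X\},$$
where $W=0$ if $X=0$.

The distribution of $U$ is invariant under permutations of the items. Given $|U|$ and $X$, the set $S_i\cap U$ is thus a uniformly random $X$-subset of $S_i$. Given only $|U|$, the variable $X$ is hypergeometric and is less than $k_i(|U|)$ with probability at most $\zeta$. Hence
$$\mathbb E[W]=\frac{v_i(S_i)}{b_i}\,\mathbb E\big[\min\{X,k_i(|U|)\}\big]\ge v_i(S_i)\Big(\frac{\mathbb E|U|}m-\varepsilon-\zeta\Big).$$
Since $W\le v_i(S_i)$, the exceptional event costs at most $(n-1)\zeta\,v_i(S_i)$. Multiply by $\theta_i$, and apply (5) and Lemma 2(a). For the last statement, take $\varepsilon=\sqrt{\ln(nb_{\min})/b_{\min}}$. $\square$

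**Corollary 11.** *Suppose that all quotas equal $b$, and let $h=(\ln n)/b$. The optimal truthful distortion is*
$$\Theta\Big(1+\frac h{\ln(2+h)}\Big).$$
*As $n\to\infty$, it is bounded if and only if $b=\Omega(\log n)$, and it tends to $e/(e-1)$ if $b=\omega(\log n)$.*

*Proof.* Here $\mu_j=j/n$, so the binding condition in the definition of $\Lambda$ is $j=n$. It reads $\lambda\ln\lambda\ge h$, and Theorem 8 gives the formula. The limit follows from Theorem 10 and the lower bound $(1-\prod_i(1-b_i/m))^{-1}$, which holds for all ordinal mechanisms [4, Section 4]. $\square$

## 5 Deterministic Mechanisms

Raffle is truthful only while the winning tickets remain secret. We now study deterministic truthful mechanisms and lotteries over them. Except in Corollary 17, all instances in this section are one-to-one.

Agent $i$'s *menu* is the set of items she can obtain, given the other reports. By Lemma 1, she receives her best item in the menu whenever the menu is non-empty.

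### 5.1 Non-Bossy and One-Pass Mechanisms

A deterministic mechanism is *non-bossy* [19] if no agent can change the matching without changing her own assignment. Serial dictatorships and top trading cycles are examples. For deterministic assignment rules, truthfulness together with non-bossiness is equivalent to group strategyproofness [16].

We call a deterministic mechanism *one-pass* if, for some fixed order, each agent's assignment depends only on her own and earlier reports. Random Priority is a serial dictatorship with a uniformly random order.

**Theorem 12.** *Consider a lottery over deterministic truthful mechanisms, each of which is non-bossy or one-pass. Its distortion in one-to-one matching is at least $n/(1+\sqrt{2n})$. Random Priority has distortion at most $4\sqrt n$.*

*Proof.* Fix a deterministic mechanism in the lottery. Let $\langle a\rangle$ be the common-backup ranking with top item $a$, and let $\langle a\rangle^*$ result from moving item $1$ to the front. If item $1$ is not in an agent's menu, these two reports give her the same assignment.

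Fix two agents $i,j$ and the reports of everyone else. Define
$$P=\{a:\text{item 1 is in }i\text{'s menu when }j\text{ reports }\langle a\rangle\},$$
and define $P'$ in the same way with $i$ and $j$ exchanged.

**Lemma 13.** *One of $P$ and $P'$ contains the other.*

*Proof.* In a one-pass mechanism, the earlier agent's set is empty or equals $[n]$. So assume that the mechanism is non-bossy. We list $i$'s report first in every pair.

Let $a\in P\setminus P'$. We claim that item $1$ is in $i$'s menu when $j$ reports $\langle a\rangle^*$. Suppose not. Then $i$ has the same assignment at $(\langle a\rangle,\langle a\rangle^*)$ and $(\langle a\rangle^*,\langle a\rangle^*)$, and by non-bossiness so does $j$. Since $a\notin P'$, agent $j$ does not receive item $1$ at these profiles, although she ranks it first.

Item $1$ is therefore not in $j$'s menu when $i$ reports $\langle a\rangle^*$. So $j$ has the same assignment at $(\langle a\rangle^*,\langle a\rangle)$ and $(\langle a\rangle^*,\langle a\rangle^*)$, and by non-bossiness so does $i$. At the first of these profiles $i$ receives item $1$, because $a\in P$. This contradicts our supposition and proves the claim.

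Symmetrically, if $a'\in P'\setminus P$, then item $1$ is in $j$'s menu when $i$ reports $\langle a'\rangle^*$. If both $a$ and $a'$ existed, both agents would receive item $1$ at $(\langle a'\rangle^*,\langle a\rangle^*)$. $\square$

Now draw common-backup rankings, and let $G$ be the set of agents whose menus contain item $1$. Conditioned on the reports of the agents other than $i$ and $j$, Lemma 13 gives
$$\Pr[i,j\in G]=\frac{|P||P'|}{n^2}\le n\cdot\frac{|P\cap P'|}{n^2}=n\Pr[i,j\in G\text{ and }t_i=t_j].$$
Every agent of $G$ receives her top item or item $1$. Hence at most one pair of agents in $G$ shares a top item. Summing over pairs gives $\mathbb E\binom{|G|}2\le n$, so $\mathbb E|G|\le1+\sqrt{2n}$ by Jensen's inequality.

Averaging over the lottery, $\sum_i\mathbb E[f_i(\{1\})]\le1+\sqrt{2n}$. The lower bound follows from Lemma 2(b).

For Random Priority, let $s=\lfloor\sqrt n\rfloor$ and fix an agent's ranking. She is among the first $s$ agents with probability $s/n$. Given this, their top items are distinct with probability at least $1-\binom s2/n\ge1/2$, and she then receives hers. Apply Lemma 2(a) with $\rho=s/(2n)\ge1/(4\sqrt n)$. $\square$

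### 5.2 The Checksum Mechanism

Our next mechanism gives each agent either her top item or nothing, and decides between the two from the other agents' reports alone. Any such rule is truthful. The difficulty is to ensure that two agents with the same top item are never both served.

We give every agent a *signature*, computed from the other agents' top items. Let $w=\lceil\log_2n\rceil$ and let $d\ge1$ be an integer. For distinct agents $a,a'$, let $\delta(a,a')\in\{0,\dots,w-1\}$ be the highest bit at which $a-1$ and $a'-1$ differ. For $a<a'<a''$ we have
$$\delta(a,a')\ne\delta(a',a''),\qquad\delta(a,a'')=\max\{\delta(a,a'),\delta(a',a'')\}.\tag{6}$$
Indeed, $a'-1$ has a $1$ at bit $\delta(a,a')$ and a $0$ at bit $\delta(a',a'')$. These bits are therefore distinct, and the higher one is the highest bit at which $a-1$ and $a''-1$ differ.

For a set $C=\{a_1<\dots<a_k\}$ of agents, let
$$\delta(C)=\big(\delta(a_1,a_2),\dots,\delta(a_{k-1},a_k)\big),$$
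which is empty if $k\le1$. For a sequence $y$, let $\mathrm{sum}(y)$ be the sum of its entries. A *descent* of $y$ is a position $s$ with $y_s>y_{s+1}$, and $\mathrm{maj}(y)$ is the sum of all descents.

Given a vector $t$ of top items, put $C_g=\{j:t_j=g\}$. Let $\mathrm{inv}(t_{-i})$ count the pairs $j<j'$ of agents other than $i$ with $t_j>t_{j'}$. The signature $\mathrm{sig}_i(t_{-i})$ is the triple
$$\begin{aligned}
\sigma_i&=i+\mathrm{inv}(t_{-i})&&\bmod 2,\\
\alpha_i&=\textstyle\sum_g\mathrm{sum}\big(\delta(C_g\setminus\{i\})\big)&&\bmod w,\\
\beta_i&=\textstyle\sum_g\mathrm{maj}\big(\delta(C_g\setminus\{i\})\big)&&\bmod d.
\end{aligned}$$
There are $\kappa=2wd$ possible signatures, which we number $0,\dots,\kappa-1$. In the mechanism, items are numbered $0,\dots,n-1$.

> **Algorithm 3: Checksum.** Let $d$ be the smallest integer with $d!\ge n$. For each agent $i$:
>
> 1. Compute $s_i=\sum_{j\ne i}t_j\bmod n$ and the shifted vector $t^{(i)}=(t_j+s_i\bmod n)_{j\ne i}$.
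> 2. Assign $t_i$ to agent $i$ if both of the following hold:
>    - (i) no item is ranked first by more than $d$ other agents;
>    - (ii) $\mathrm{sig}_i(t^{(i)})=s_i\bmod\kappa$.

**Theorem 14.** *Checksum is deterministic and truthful, and it returns a matching on every profile. As $n\to\infty$, its distortion in one-to-one matching is at most*
$$(2+o(1))\,\frac{\log_2n\cdot\ln n}{\ln\ln n}.$$

The main step is to show that competitors for an item have different signatures. The coding argument follows the same scheme as the hat strategy of Pratt et al. [17].

**Lemma 15.** *If $i\ne j$, $t_i=t_j=g$, and $|C_g|\le d+1$, then $\mathrm{sig}_i(t_{-i})\ne\mathrm{sig}_j(t_{-j})$.*

*Proof.* We need a known property of the major index [12], whose short proof we include.

**Claim 16.** *Let $u=(u_1,\dots,u_\ell)$ be a sequence of reals, and let $c$ differ from all its entries. Let $I_s$ be the increase in $\mathrm{maj}$ when $c$ is inserted after the first $s$ entries. Then $\{I_0,\dots,I_\ell\}=\{0,\dots,\ell\}$.*

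*Proof.* Set $u_{\ell+1}=\infty$. Let $J_s$ be the number of descents of $(c,u_{s+1},\dots,u_\ell)$. For $1\le s\le\ell$, put
$$\xi_s=\mathbf 1[u_s>c]+\mathbf 1[c>u_{s+1}]-\mathbf 1[u_s>u_{s+1}]\in\{0,1\}.$$
An insertion shifts all later descents by one position. Therefore $I_0=J_0$ and $I_s=J_s+s\xi_s$. Also $J_{s-1}-J_s=1-\xi_s$.

By induction, $\{I_0,\dots,I_s\}=\{J_s,\dots,J_s+s\}$. Indeed, $I_s$ extends the previous interval at its upper end if $\xi_s=1$, and at its lower end if $\xi_s=0$. Finally, $J_\ell=0$. $\square$

Assume $i<j$, and write $C_g=\{a_1<\dots<a_{r+1}\}$ and $y=\delta(C_g)$, so that $r\le d$. By (6), adjacent entries of any sequence $\delta(C)$ differ. Also by (6), removing $a_s$ from $C_g$ deletes exactly one entry of $y$, at position $s-1$ or $s$.

Let $\pi\le\pi'$ be the positions deleted by removing $i$ and $j$, respectively. Every group other than $C_g$ contributes equally to $\alpha_i$ and $\alpha_j$, and equally to $\beta_i$ and $\beta_j$.

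*Case 1: $\pi=\pi'$.* Then $i$ and $j$ are consecutive in $C_g$. Each of the $j-i-1$ agents between them has a top item other than $g$, and so forms an inversion of $t$ with exactly one of $i$ and $j$. Every remaining agent forms an inversion with both or with neither. Thus
$$\mathrm{inv}(t_{-i})-\mathrm{inv}(t_{-j})\equiv j-i-1\pmod2,$$
and $\sigma_i\ne\sigma_j$.

*Case 2: $y_\pi\ne y_{\pi'}$.* Then $\alpha_i-\alpha_j\equiv y_{\pi'}-y_\pi\not\equiv0\pmod w$.

*Case 3: $\pi<\pi'$ and $y_\pi=y_{\pi'}=c$.* Adjacent entries differ, so $\pi'\ge\pi+2$. Let $u$ be $y$ with both entries deleted. The sequences $\delta(C_g\setminus\{j\})$ and $\delta(C_g\setminus\{i\})$ arise by inserting $c$ into $u$ after $\pi-1$ and $\pi'-2$ entries, respectively. These are different places.

In both sequences the inserted entry differs from its neighbors, so replacing it by $c+\frac12$ changes no descent. By Claim 16, the two major indices differ by a non-zero amount of absolute value at most $r-2<d$. Hence $\beta_i\ne\beta_j$. $\square$

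*Proof of Theorem 14.* Conditions (i) and (ii) do not depend on agent $i$'s report, so the mechanism is truthful.

Suppose that two agents $i,j$ with $t_i=t_j$ are both served. Then $s_i=s_j$; call this value $s$. By (i), at most $d+1$ agents share their top item. By (ii), their signatures under the vector $(t_k+s\bmod n)_{k\in[n]}$ coincide. This contradicts Lemma 15, so the output is a matching.

Under UF distributions, $t_{-i}$ is uniform on $\mathbb Z_n^{n-1}$ and independent of agent $i$'s valuation and ranking. The entries of $t^{(i)}$ sum to $s_i+(n-1)s_i\equiv0\pmod n$. The map $t_{-i}\mapsto(s_i,t^{(i)})$ is a bijection onto
$$\mathbb Z_n\times\Big\{t'\in\mathbb Z_n^{n-1}:\textstyle\sum_jt'_j=0\Big\},$$
whose inverse subtracts $s_i$ from every entry. Thus $s_i$ is uniform and independent of $t^{(i)}$.

Condition (i) depends only on $t^{(i)}$. By Lemma 3(a), it fails with probability at most $n/(d+1)!\le1/(d+1)$. Given $t^{(i)}$, condition (ii) holds with probability at least $\lfloor n/\kappa\rfloor/n$. So agent $i$ receives her top item with probability at least $(1-o(1))/\kappa$. Since $d=(1+o(1))\ln n/\ln\ln n$, Lemma 2(a) completes the proof. $\square$

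**Corollary 17.** *There is a universally truthful mechanism with distortion $O(\log^3n/\log\log n)$, uniformly over all quota vectors with $n$ agents.*

*Proof.* Call an agent *small* if her quota is at most $B=24\ln n$, and *large* otherwise. Toss a fair coin.

On heads, run Frugal Survivors with $\varepsilon=1/4$, skipping the small agents. The proof of Theorem 10 applies to the large agents with $B$ in place of $b_{\min}$, because skipped agents take no items. Each large agent obtains expected value at least $(1-1/e-1/4-n^{-2})\,v_i(S_i)\ge v_i(S_i)/8$.

On tails, consider only the small agents, renumbered consecutively. Let $d$ be the smallest integer with $d!\ge nB$, and draw one of the $\kappa=2wd$ signatures uniformly at random. Give a small agent her top item if condition (i) holds among the small agents and her unshifted signature is the one drawn. This rule is universally truthful, and it is feasible by Lemma 15.

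Let $\mu m\le nB$ be the total quota of the small agents. Top items are favorites, so by Lemma 3(a) condition (i) fails with probability at most $m\mu^{d+1}/(d+1)!\le1/2$. A small agent's top item is worth at least $v_i(S_i)/B$. Her expected value on tails is therefore at least $v_i(S_i)/(2\kappa B)$.

By Lemma 2(a), the distortion is at most $\max\{16,4\kappa B\}=O(\log^3n/\log\log n)$. $\square$

## 6 Extensions and Open Problems

Raffle and Checksum leave many items unassigned, and distributing these arbitrarily could destroy truthfulness. For randomized one-to-one matching, requiring a complete assignment costs at most a constant factor.

**Observation 18.** *In one-to-one matching, there is a truthful mechanism that always returns a perfect matching and has distortion at most $(4+o(1))\ln n/\ln\ln n$.*

*Proof.* Choose a uniformly random set $A$ of $\lfloor n/2\rfloor$ agents. Let only these agents take tickets, with $L$ as in Theorem 6. Give each agent of $A$ a share $1/(2L)$ of her ticket's item, plus a share $(1-1/(2L))/n$ of every item. This uses at most $\frac12+\frac12$ of each item.

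Divide the remainder of each item equally among the other agents. The resulting matrix is doubly stochastic, so it is a lottery over perfect matchings by the Birkhoff–von Neumann theorem.

Reports outside $A$ are ignored, and an agent in $A$ affects her shares only through her ticket. The mechanism is therefore truthful. By the argument of Lemma 7 and Theorem 6, each agent receives her top item with probability at least $(1-o(1))/(4L)$, whatever her valuation. $\square$

Our lower bounds use the freedom that UF distributions leave in the order of the non-favorite items. Some such asymmetry is necessary.

**Observation 19.** *Suppose that every $F_i$ is invariant under permutations of the items. Then Random Priority, with each agent taking her best $b_i$ remaining items, satisfies $\mathbb E[\mathrm{OPT}]\le2\,\mathbb E[\mathrm{SW}]$.*

*Proof.* The set taken before agent $i$ is independent of her valuation and ranking. Its distribution is permutation-invariant, and its expected size is $(m-b_i)/2$. Each of her favorites is thus available with probability at least $1/2$, and she takes all available favorites. $\square$

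The main question left open is the optimal distortion of deterministic and universally truthful mechanisms. In one-to-one matching it lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n/\log\log n)$. We also do not know whether polylogarithmic distortion is possible for a deterministic truthful mechanism that assigns every item, or for a truthful mechanism that is ex-post Pareto efficient. Finally, what is the optimal truthful distortion for the symmetric distributions of Observation 19?
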